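# LINEAR COPOSITIVE PROGRAMMING: THE GAPS OF THREE STRONG DUALS, LEVEL BY LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare three strong duals of a linear copositive program: the completely positive dual (EDP), the dual (DP) built from exposed faces, and the facial reduction dual (FDP). Each depends on a number of levels. For feasible programs with finite optimal value, we determine all triples of duality gap sequences that they can produce. The sequences are nonincreasing, ordered and eventually zero, all three agree at level 0, and those of (DP) and (FDP) agree at level 1. There is no other restriction. Every possible triple of first gap-free levels with largest member $N$ occurs for matrices of order $p<40\sqrt N+123$, which is optimal up to a constant factor. Thus one level can suffice for (DP) while (EDP) needs of order $p^2$ levels, and two can suffice for (FDP) while (DP) needs of order $p^2$. For $p\le4$ the three duals have equal values at every level, whereas (EDP) and (DP) can differ for every $p\ge6$.

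**Keywords.** Copositive programming; Duality gap; Extended dual; Facial reduction.

**2020 Mathematics Subject Classification.** 90C25, 90C46, 15B48.

## 1. Introduction

A linear copositive program minimizes a linear function subject to the condition that an affine matrix function defines a nonnegative quadratic form on $\mathbb R^p_+$. Many hard combinatorial and quadratic problems have this form [3]. When the Slater condition fails, the Lagrange dual may leave a positive gap. One then looks for a *strong* dual, which attains the primal optimal value whenever that value is finite.

The two classical tools are the facial reduction of Borwein and Wolkowicz [1] and the extended dual of Ramana [16]. Both proceed through a number of levels, and in semidefinite programming they describe the same process [17]. More generally, Pataki [15, Theorem 3] showed that over a *nice* cone a facial reduction sequence can be rewritten term by term as a solution of an extended system, so that no level is lost. Liu and Pataki [11] turned facial reduction into a strong dual for arbitrary closed convex cones. Its copositive version is denoted by (**FDP**).

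The copositive cone is not nice. Kostyukova and Tchemisova nevertheless constructed an explicit dual (**EDP**) of Ramana type [7], and proved that $2n$ levels suffice for a program with $n$ variables [8]. In [9] they introduced an intermediate dual (**DP**) and showed that feasible solutions pass from (**EDP**) to (**DP**), and from (**DP**) to (**FDP**). They also bounded the number of levels needed by the last two duals by $\min\{2n,p(p+1)/2\}$.

This comparison concerns feasible sets, and it suggests a question about values. *If the three duals are given the same number of levels, can their optimal values differ, and in which ways?* We know of no earlier example in which they differ. The completely positive cone has non-exposed faces for $p\ge5$ ([19]; see also [6, 14]), and the copositive cone has chains of faces of quadratic length [13]. These facts do not settle the question, since a dual may be able to bypass such faces and chains.

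We prove the following for feasible programs with finite optimal value.

1. A few elementary conditions characterize the triples of gap sequences that occur (Theorem 5.1).
2. Every possible triple of first gap-free levels occurs in the least possible matrix order, up to a constant factor (Theorem 5.2). In particular, replacing (**FDP**) by (**DP**), or (**DP**) by (**EDP**), can raise the required number of levels from at most two to a constant multiple of $p^2$.
3. The three duals agree at every level for $p\le4$, while (**EDP**) and (**DP**) can disagree for every $p\ge6$ (Theorem 6.2). The order $p=5$ is left open.

Several ingredients have earlier sources. Chains of square roots, and their connection with the number of reduction steps, come from Sturm [18]. Testing copositivity on cliques follows Motzkin and Straus [12] and Hogben, Johnson and Reams [5]. The bordering in Section 3 adapts the usual example of a positive gap, such as (2.5) in [9]. The new ingredient is a chain with three kinds of links, which the three duals cross at different speeds, and in which $N$ links share $O(\sqrt N)$ rows.

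Section 2 states the duals and the necessary conditions. Section 3 reduces the computation of gaps to the detection of a single zero, and Section 4 constructs the chain. The main theorems are in Section 5. Section 6 treats small orders, and Section 7 concludes.

## 2. Notation and Preliminary Results

Let $S^p$ be the space of symmetric $p\times p$ matrices, with $A\bullet B=\operatorname{trace}(AB)$. Let $\mathcal{COP}^p$ be the copositive cone and $\mathcal{CP}^p$ its dual, which consists of the finite sums of matrices $tt^\top$ with $t\ge0$. We omit $p$ when it is clear. The standard simplex is $T$ and the unit vectors are $e_v$. Put $\tau\circ\lambda=\frac12(\tau\lambda^\top+\lambda\tau^\top)$, so that $(\tau\circ\lambda)\bullet D=\lambda^\top D\tau$.

For $U\in\mathcal{CP}$, let $\mathcal F(U)=\mathcal{COP}\cap U^\perp$. If a face of $\mathcal{COP}$ contains a sum of two copositive matrices, then it contains both of them.

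For $D\in\mathcal{COP}$ and $\tau,\lambda\ge0$, nonnegativity of the form on the vectors $\tau+\theta\lambda$, $\theta\ge0$, gives
$$\lambda^\top D\tau\ge-\sqrt{(\tau^\top D\tau)(\lambda^\top D\lambda)}.\tag{2.1}$$
A *zero* of $D$ is a nonzero vector $\tau\ge0$ with $\tau^\top D\tau=0$. A zero of a set of matrices is a common zero of its members. By (2.1), a zero $\tau$ of $D\in\mathcal{COP}$ satisfies
$$D\tau\ge0,\qquad (D\tau)_v=0\ \text{ whenever }\tau_v>0.\tag{2.2}$$

We study the problem
$$\textbf{COP}:\qquad\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t.}\quad\mathcal A(x)=A_0+\sum_{s=1}^nx_sA_s\in\mathcal{COP}^p.$$
*Throughout, (**COP**) is assumed to be feasible with finite optimal value.* Put $L=\operatorname{span}\{A_0,\dots,A_n\}$. We define three types of sequences of length $m\ge0$ for a subspace $L$.

- An **F-sequence** consists of matrices $Y_k\in L^\perp\cap\mathcal F_{k-1}^*$, $k=1,\dots,m$, where $\mathcal F_0=\mathcal{COP}$ and $\mathcal F_k=\mathcal F_{k-1}\cap Y_k^\perp$. Its *last face* is $\mathcal F_m$, and its *multipliers* are the elements of $\mathcal F_m^*$.

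- A **D-sequence** consists of pairs $U_k\in\mathcal{CP}$, $W_k\in\mathcal F(U_k)^*$ with $U_k+W_{k-1}\in L^\perp$, $k=1,\dots,m$, where $U_0=W_0=0$. Its last face is $\mathcal F(U_m)$, and its multipliers are the matrices $U+W_m$ with $U\in\mathcal{CP}$.

- An **E-sequence** is a D-sequence in which every pair has the form
$$(U_k,W_k)=\Big(\sum_l\tau_l\tau_l^\top,\ \sum_l\tau_l\circ\lambda_l\Big),\qquad\tau_l,\lambda_l\ge0.\tag{2.3}$$

By (2.2), a pair of the form (2.3) automatically satisfies $W_k\in\mathcal F(U_k)^*$.

The duals (**FDP**), (**DP**) and (**EDP**) of [9] with $m$ levels are the problems
$$\max\ -Y\bullet A_0\quad\text{s.t.}\quad Y\bullet A_s=c_s,\quad s=1,\dots,n,\tag{2.4}$$
where $Y$ ranges over the multipliers of all F-, D- and E-sequences of length $m$, respectively. In [9], condition (2.3) is written as
$$\begin{pmatrix}U_k&W_k\\W_k^\top&D_k\end{pmatrix}\in\mathcal{CP}^{2p}.$$
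To pass between the two forms, factor this matrix and note that only the symmetric part of $W_k$ enters the other constraints and the objective.

For $\mathrm X\in\{\mathrm F,\mathrm D,\mathrm E\}$, let $\operatorname{gap}_{\mathrm X}(m)$ be the optimal value of (**COP**) minus the supremum in (2.4). It equals $+\infty$ if (2.4) is infeasible. Moving the origin to a feasible point changes neither $L$ nor the gaps, so we may assume $A_0\in\mathcal{COP}$.

**Theorem 2.1** ([8]; see [9, Section 5]). *If $m\ge2n$, then $\operatorname{gap}_{\mathrm E}(m)=0$.*

The next lemma is contained in [9, Lemma 5.2] and its proof.

**Lemma 2.2.** *If $(U_k,W_k)$ is a D-sequence, then $Y_k=U_k+W_{k-1}$ is an F-sequence, and $U_k\bullet D=W_{k-1}\bullet D=0$ for all $D\in\mathcal F_k$. The last face of a sequence of any type contains $L\cap\mathcal{COP}$.*

*Proof.* If $\mathcal F_{k-1}\subset\mathcal F(U_{k-1})$, then both summands of $Y_k$ are nonnegative on $\mathcal F_{k-1}$. Hence both vanish on $\mathcal F_k$, and the induction continues. Finally, $L\cap\mathcal{COP}\subset\mathcal F_m$ for every F-sequence, because $Y_k\in L^\perp$. □

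**Proposition 2.3.** *The three gap sequences satisfy the following conditions.*

*(G1) Each takes values in $[0,+\infty]$, is nonincreasing, and is eventually zero.*

*(G2) $\operatorname{gap}_{\mathrm F}(m)\le\operatorname{gap}_{\mathrm D}(m)\le\operatorname{gap}_{\mathrm E}(m)$ for all $m$.*

*(G3) $\operatorname{gap}_{\mathrm F}(0)=\operatorname{gap}_{\mathrm E}(0)$ and $\operatorname{gap}_{\mathrm F}(1)=\operatorname{gap}_{\mathrm D}(1)$.*

*Proof.* A multiplier is nonnegative on the last face. Hence $c^\top x+Y\bullet A_0=Y\bullet\mathcal A(x)\ge0$ for feasible $x$ and $Y$. A sequence can be lengthened by placing a zero term at its start. Together with Theorem 2.1, this gives (G1). Lemma 2.2 gives (G2).

For $m=0$ all three problems are the Lagrange dual. For $m=1$, a multiplier $Y$ of the F-sequence $(Y_1)$ is also a multiplier of the D-sequence $(U_1,W_1)=(Y_1,Y)$. This gives (G3). □

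## 3. Duality Gaps and the Detection of Zeros

In this section we construct programs whose gaps record the level at which each dual discovers a given zero.

**Definition 3.1.** A *marked subspace of order $q$* is a pair $(L,\sigma)$, where $L\subset S^q$ is a subspace and $\sigma=e_i+e_j$ with $i\ne j$, such that

- $\sigma$ is a zero of $L\cap\mathcal{COP}$;
- some $D^0\in L\cap\mathcal{COP}$ has $D^0_{ii}=D^0_{jj}=1$, and hence $D^0_{ij}=-1$.

An F- or D-sequence *detects* $\sigma$ if $\sigma$ is a zero of its last face. For an E-sequence, detection means the stronger property that $U_m-\delta\sigma\sigma^\top\in\mathcal{CP}$ for some $\delta>0$. The *depth* $h_{\mathrm X}(L,\sigma)$ is the least length of an X-sequence for $L$ that detects $\sigma$, and is $+\infty$ if there is none.

Take marked subspaces $(L_r,\sigma_r)$ of orders $q_r$ and weights $\beta_r\in(0,+\infty]$, $r=1,\dots,R$. Consider the following program in the variables $D_r\in L_r$, $z_r\in\mathbb R^{q_r}$ and $y_r\in\mathbb R$:
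$$\min\sum_r\sigma_r^\top z_r\quad\text{s.t.}\quad\begin{pmatrix}D_r&z_r\\z_r^\top&y_r\end{pmatrix}\in\mathcal{COP},\qquad\beta_r+\sigma_r^\top z_r\ge0,\qquad r=1,\dots,R.\tag{3.1}$$
The scalar constraint is omitted when $\beta_r=+\infty$. Placing all constraints in one block diagonal matrix puts (3.1) in the form (**COP**).

**Proposition 3.2.** *Program (3.1) has optimal value $0$, and for every $\mathrm X$ and $m$,*
$$\operatorname{gap}_{\mathrm X}(m)=\sum_{r:\ m<h_{\mathrm X}(L_r,\sigma_r)}\beta_r.\tag{3.2}$$
*Every finite dual value is attained.*

*Proof.* The origin is feasible, and (2.2) gives $\sigma_r^\top z_r\ge0$ at every feasible point. So the optimal value is $0$.

Let $\widehat L$ be the span of the data matrices of (3.1). Let $J_r$ index the block $D_r$, let $\omega_r$ index $y_r$, and let $\rho_r$ index the scalar constraint. Write $Y[J]$ for a principal submatrix and $D^\uparrow$ for a matrix padded with zeros. Vectors are padded without a change of notation.

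We have $L_r^\uparrow\subset\widehat L$, $\widehat L[J_r]=L_r$ and $Y[J_r]\bullet D=Y\bullet D^\uparrow$. Induction on the length therefore gives two facts.

(a) Restricting an X-sequence for $\widehat L$ to $J_r$ gives an X-sequence for $L_r$. If the original last face is $\mathcal F$, the new one is $\{D:D^\uparrow\in\mathcal F\}$.

(b) Padding and adding X-sequences of equal length for $L_1,\dots,L_R$ gives an X-sequence for $\widehat L$. If $D$ lies in its last face, then $D[J_r]$ lies in the $r$th last face.

Fix $\mathrm X$ and $m$. Let $I$ be the set of indices $r$ in the sum (3.2).

*The gap is at most the sum.* We may assume that the sum is finite. Apply (b) to detecting sequences for $r\notin I$ and zero sequences for $r\in I$. Put
$$Y=\sum_{r\notin I}\sigma_r\circ e_{\omega_r}+\sum_{r\in I}e_{\rho_r}e_{\rho_r}^\top.$$
By (2.2), the first sum is nonnegative on the last face. Thus $Y$ is a multiplier in case F. In cases D and E, replace $W_m$ by the first sum. In case E, the definition of detection shows that (2.3) still holds. The matrix $Y$ satisfies the equations in (2.4) and has objective value $-\sum_{r\in I}\beta_r$.

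*The gap is at least the sum.* Let $Y$ be feasible in (2.4), and let $\mathcal F$ be the last face of its sequence. Put $\gamma_r=Y_{\rho_r\rho_r}$ if $\beta_r$ is finite, and $\gamma_r=0$ otherwise. The face $\mathcal F$ contains $A_0$, hence each $e_{\rho_r}e_{\rho_r}^\top$, so $\gamma_r\ge0$. The objective value is $-\sum\beta_r\gamma_r$, summed over the finite weights. It suffices to prove $\gamma_r\ge1$ for $r\in I$. For an infinite weight this shows that no feasible $Y$ exists.

Fix $r\in I$ and drop the subscript. The dual equations belonging to $y$ and $z$ read
$$Y_{\omega\omega}=0,\qquad 2(Y_{v\omega})_{v\in J}=(1-\gamma)\sigma.\tag{3.3}$$

Suppose first that $\mathrm X$ is F or D. By (a), some $D'$ has $D'^\uparrow\in\mathcal F$ and $\sigma^\top D'\sigma>0$. Put $D=D'+D^0$. Then $D^\uparrow\in\mathcal F$, and the form of $D$ is positive on the segment $[e_i,e_j]$.

Choose $z$ with $z_i=z_j=-1$, and with its other entries positive and so large that $t^\top Dt\ge\mu>0$ on the compact set $\{t\in T:z^\top t\le0\}$. For every $\varepsilon>0$ the matrix
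$$B=\begin{pmatrix}\varepsilon D&z\\z^\top&1/(\varepsilon\mu)\end{pmatrix}$$
is then copositive.

The face $\mathcal F$ contains $e_v\circ e_\omega$ for all $v\in J\cup\{\omega\}$. Indeed, each of these matrices lies in $\widehat L\cap\mathcal{COP}$, after adding a nonnegative multiple of $e_\rho e_\rho^\top$ if necessary. Since $z+\sigma\ge0$, we get $B^\uparrow+2\sigma\circ e_\omega\in\mathcal F$, and therefore $B^\uparrow\in\mathcal F$. By (3.3),
$$0\le Y\bullet B^\uparrow=\varepsilon\,Y[J]\bullet D-2(1-\gamma).$$
Letting $\varepsilon\to0$ gives $\gamma\ge1$.

Now let $\mathrm X=\mathrm E$ and $Y=U+W_m$. Both summands are entrywise nonnegative, so $U_{\omega\omega}=0$ and row $\omega$ of $U$ vanishes. Since $e_\omega e_\omega^\top\in\widehat L\cap\mathcal{COP}\subset\mathcal F(U_m)$, every $\tau_l$ in the representation (2.3) of $(U_m,W_m)$ has $(\tau_l)_\omega=0$. Thus (3.3) becomes
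$$(1-\gamma)\sigma=\sum_l(\lambda_l)_\omega\,\tau_l[J].$$
If $\gamma<1$, some $\tau_l[J]$ is nonzero and supported in $\{i,j\}$. It is a zero of $D^0$, because $(D^0)^\uparrow\in\mathcal F(U_m)$. Hence it is a positive multiple of $\sigma$. The restricted sequence then detects $\sigma$, contrary to $r\in I$. □

The following small example uses the Horn and Hildebrand matrices. It rests on the phenomenon behind the non-exposed faces of $\mathcal{CP}^5$ found in [19].

**Example 3.3.** With indices modulo 5, put
$$\tau_l=e_{l-1}+2e_l+e_{l+1},\qquad U=\sum_l\tau_l\tau_l^\top,\qquad L=U^\perp,\qquad\sigma=e_1+e_2.$$
Let $D\in\mathcal F(U)$ and $b_l=D_{l,l+1}$. The equations in (2.2) give
$$2D_{ll}=-b_{l-1}-b_l,\qquad D_{l-1,l-1}+2b_{l-1}=D_{l+1,l+1}+2b_l.$$
Hence $b_{l+1}-3b_l+3b_{l-1}-b_{l-2}=0$. A periodic sequence with vanishing third differences is constant, so $\sigma^\top D\sigma=0$.

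The circulant matrix $H(\psi)$ with first row $(1,-\cos\psi,\cos2\psi,\cos2\psi,-\cos\psi)$ is copositive for $0\le\psi<\pi/5$ [4]. It satisfies
$$U\bullet H(\psi)=20(1-\cos\psi)^2,\qquad\sigma^\top H(\psi)\sigma=2(1-\cos\psi).$$
Thus $(L,\sigma)$ is a marked subspace with $D^0=H(0)$ and $h_{\mathrm D}=1$. Letting $\psi\to0$ shows that no matrix $\alpha U-\delta\sigma\sigma^\top$ with $\delta>0$ is completely positive. Since $L^\perp=\mathbb RU$, we get $h_{\mathrm E}\ge2$.

With $\beta=+\infty$, program (3.1) has order 6, $\operatorname{gap}_{\mathrm D}(1)=0$ and $\operatorname{gap}_{\mathrm E}(1)=+\infty$. With $\beta=1$, it has order 7 and these gaps are $0$ and $1$.

## 4. A Marked Subspace with Prescribed Depths

Call a triple of integers $(a,b,N)$ *admissible* if $1\le a\le b\le N$ and $a=1$ implies $b=1$. The aim of this section is to prove the following theorem.

**Theorem 4.1.** *For every admissible triple there is a marked subspace of order $q<40\sqrt N+121$ and dimension at most $N$ with $(h_{\mathrm F},h_{\mathrm D},h_{\mathrm E})=(a,b,N)$.*

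We construct zeros $\sigma_1,\dots,\sigma_N$ such that link $\ell$ leads from $\sigma_\ell$ to $\sigma_{\ell+1}$. The links are of three kinds, with the following intended behaviour.

| Kind | Links | The link is enforced by | It costs a level in |
|---|---|---|---|
| S | $1\le\ell<a$ | the subspace alone | all three duals |
| C | $a\le\ell<b$ | a complementarity equation | (**DP**) and (**EDP**) |
| Z | $b\le\ell<N$ | zeros known at level 1 | (**EDP**) only |

**The indices.** Let $\nu$ be the least odd integer with $\nu\ge\sqrt N$. The *base indices* form the disjoint union of two *sides*, $\mathbb Z_\nu$ and $\mathbb Z_{\nu+2}$. Define a walk by
$$w_{2h}=h\bmod\nu\in\mathbb Z_\nu,\qquad w_{2h+1}=h\bmod(\nu+2)\in\mathbb Z_{\nu+2}.$$

Its edges $\{w_{\ell-1},w_\ell\}$, $1\le\ell\le N$, are distinct. Indeed, equal edges whose numbers have the same parity are at least $2\nu(\nu+2)$ steps apart. If edges $2h+1$ and $2h'$ are equal, then $h-h'=\nu d$ with $2d\equiv1\pmod{\nu+2}$. Hence $|2d|\ge\nu+1$, and their numbers differ by at least $\nu(\nu+1)-1\ge N$.

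When link $\ell$ is under discussion, we write
$$j=w_{\ell-1},\qquad i=w_\ell,\qquad j^+=w_{\ell+1},$$
and call $i$ its *pivot*. The index $j^+$ is determined by $j$ and differs from it. Links of the same kind with the same $j$ form a *class*. The pivots of a class are distinct and lie on the side opposite to $j$.

Every class receives an *auxiliary index* $f$, and classes of kinds C and Z receive three more, $f',g,g'$. Every base or auxiliary index $v$ receives a *twin* $\bar v$. Finally, there is one index $o$. The total number of indices is
$$q\le2\cdot10\,(2\nu+2)+1<40\sqrt N+121.$$

**The matrices.** For $\xi\in\mathbb R^N$ and $u\in\mathbb R^{N-1}$, let $D=D(\xi,u)$ be the symmetric matrix with unit diagonal and the following entries.

(P1) $D_{v\bar v}=D_{\bar vo}=-1$ for every base or auxiliary index $v$.

(P2) $D_{w_{\ell-1}w_\ell}=\xi_\ell-1$ for $\ell=1,\dots,N$.

(P3) For every link $\ell$: $D_{jf}=-\frac12$ and $D_{if}=\frac12+u_\ell$.

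(P4) For every link of kind C or Z: $D_{ig}=\frac12$, and all off-diagonal entries within the triangles $\{j,f,f'\}$, $\{j^+,f,g\}$ and $\{\bar i,g,g'\}$ equal $-\frac12$.

(P5) For every link $\ell$ of kind Z: $D_{\bar ij^+}=1-\xi_{\ell+1}$ and $D_{\bar if}=-\frac12-u_\ell$.

All remaining entries equal $2$. Since the edges of the walk are distinct, no entry receives two different values. Let $G$ be the graph whose edges are the pairs prescribed in (P1)–(P5).

**Lemma 4.2.** *Every clique of $G$ is contained in a pair from (P1) or (P2), in a triangle from (P4), in the set $\{i,j,f\}$ of a link, or in the set $\{i,\bar i,j^+,f,g\}$ of a link of kind C or Z.*

*Proof.* No two twins are adjacent, and $o$ is adjacent only to twins. The twin of an auxiliary index $v$ is adjacent only to $v$ and $o$. So a clique containing $o$ or such a twin lies in a pair from (P1). Delete these vertices.

Assign the twin of a base index to the side of that index. On one side, the only edges are the pairs $\{v,\bar v\}$. Between the sides, the only edges are those of the walk and the pairs $\{\bar i,j^+\}$ of links of kind Z. This settles the cliques without auxiliary indices. It also shows that $\bar i$ and $j$ are nonadjacent for every link $\ell$. Indeed, the only link that can lead to the edge $\{i,j\}$ is link $\ell-1$, whose pivot is $j$.

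Auxiliary indices of different classes are nonadjacent. For a class of kind S, the neighbours of $f$ are $j$ and the pivots. For the other classes, with $i$ running over the pivots, the neighbours are among the following:
$$f':\ j,f;\qquad g':\ g,\bar i;\qquad f:\ j,j^+,f',g,i,\bar i;\qquad g:\ j^+,f,g',i,\bar i.$$
A clique containing $f'$ or $g'$ therefore lies in a triangle from (P4). Any other clique containing $f$ or $g$ meets $\{i,\bar i\}$ for at most one pivot $i$. If it contains $j$, then it contains none of $j^+,g,\bar i$. □

**Lemma 4.3.** *Suppose that, for all relevant $\ell$,*
$$0\le\xi_\ell\le\tfrac18,\qquad u_\ell^2\le\xi_\ell,\qquad\xi_{\ell+1}+u_\ell\ \begin{cases}\ge0&\text{for kind C},\\=0&\text{for kind Z}.\end{cases}\tag{4.1}$$
*Then $D(\xi,u)$ is copositive, and the support of each of its zeros is a clique of $G$.*

*Proof.* If $v$ and $v'$ are distinct and nonadjacent, the quadratic form is strictly concave in the direction $e_v-e_{v'}$. Hence each of its minimizers on $T$ is supported on a clique. It remains to check copositivity on the sets in Lemma 4.2.

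The blocks from (P1) and (P2), and the triangles from (P4), are positive semidefinite. The block on $\{i,j,f\}$ has a positive definite submatrix on $\{j,f\}$, and its determinant is
$$\tfrac32\xi_\ell-\xi_\ell^2-\xi_\ell u_\ell-u_\ell^2\ \ge\ \xi_\ell\Big(\tfrac12-\tfrac18-\tfrac1{\sqrt8}\Big)\ \ge\ 0.$$
So this block is positive semidefinite too.

Consider $\{i,\bar i,j^+,f,g\}$ for a link of kind Z, and put $\theta=\xi_{\ell+1}=-u_\ell$. Represent $j^+,f,g$ by three unit vectors in a plane with sum zero. The numbers $\theta-1,\ \frac12-\theta,\ \frac12$ have sum zero. They are therefore the inner products of these vectors with a vector in the plane, whose squared length is
$$\tfrac23\Big[(\theta-1)^2+(\tfrac12-\theta)^2+\tfrac14\Big]=1-2\theta+\tfrac43\theta^2\le1.$$
Add an orthogonal component to obtain a unit vector representing $i$, and represent $\bar i$ by its negative. The block is the Gram matrix of these five vectors.

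For a link of kind C, compare the block with the same Gram matrix for $\theta=\xi_{\ell+1}$. The only entries that can differ are $D_{if}\ge\frac12-\theta$ and $D_{\bar ij^+}=D_{\bar if}=2$. The block is entrywise at least the Gram matrix, and hence is copositive. □

**The subspace.** Write
$$D(\xi,u)=D^0+\sum_{\ell=1}^N\xi_\ell P_\ell+\sum_{\ell=1}^{N-1}u_\ell Q_\ell,$$
and define
$$\Delta_\ell=P_{\ell+1}-Q_\ell,\qquad L=\operatorname{span}\{D^0,\Delta_1,\dots,\Delta_{N-1}\}.$$
Equivalently, $L$ is spanned by the matrices $D(\xi,u)$ with $\xi_1=0$ and $\xi_{\ell+1}+u_\ell=0$ for all $\ell$. In general,
$$D(\xi,u)\equiv\xi_1P_1+\sum_{\ell=1}^{N-1}(\xi_{\ell+1}+u_\ell)P_{\ell+1}\pmod L.\tag{4.2}$$

Put $\sigma_\ell=e_{w_{\ell-1}}+e_{w_\ell}$. For a link of kind C or Z, put $\tau_\ell=e_{j^+}+e_f+e_g$. For $D=D(\xi,u)$ we have
$$\sigma_\ell^\top D\sigma_\ell=2\xi_\ell,\qquad(D\sigma_\ell)_f=u_\ell,\qquad(D\tau_\ell)_i=\xi_{\ell+1}+u_\ell.\tag{4.3}$$

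Let $\mathcal Z$ consist of the indicator vectors of the pairs in (P1), the triangles in (P4), and the sets $\{i,\bar i,j^+,f,g\}$ of the links of kind Z. Adding the entries of these blocks shows that $\tau^\top D(\xi,u)\tau=0$ identically for $\tau\in\mathcal Z$. Put
$$U^0=\sum_{\tau\in\mathcal Z}\tau\tau^\top.$$

**Lemma 4.4.** *Let $D\in\mathcal F(U^0)$ be arbitrary, and let $\sigma_\ell$ be a zero of $D$. Suppose that link $\ell$ is of kind Z, or that it is of kind C and $(D\tau_\ell)_i=0$. Then $\sigma_{\ell+1}$ is a zero of $D$.*

*Proof.* We apply (2.2) repeatedly. The pairs in (P1) force all diagonal entries to have one value $d$. The triangles in (P4) then force their off-diagonal entries to equal $-d/2$. The zeros $\sigma_\ell$ and $e_i+e_{\bar i}$ give
$$D_{if}\ge-D_{jf}=d/2,\qquad D_{ig}\ge-D_{\bar ig}=d/2.$$
For kind Z, both $e_i+e_{\bar i}$ and $e_i+e_{\bar i}+\tau_\ell$ are zeros, so $(D\tau_\ell)_i=0$ holds in this case as well. Consequently $D_{ij^+}=-D_{if}-D_{ig}\le-d$, and $\sigma_{\ell+1}^\top D\sigma_{\ell+1}\le0$. Copositivity gives equality. □

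**Lemma 4.5.** *The pair $(L,\sigma_N)$ is a marked subspace with $h_{\mathrm F}\le a$, $h_{\mathrm D}\le b$ and $h_{\mathrm E}\le N$.*

*Proof.* Let $f(k)$ be the index $f$ of link $k$. Put $W_N=0$ and
$$U_k=U^0+\sigma_k\sigma_k^\top\quad(1\le k\le N),\qquad W_k=2\sigma_k\circ e_{f(k)}+\sum_{\ell=a}^{b-1}\tau_\ell\circ e_{w_\ell}\quad(1\le k<N).$$
These pairs have the form (2.3), because $\tau_\ell\in\mathcal Z$. By (4.3), the matrices $U_1$ and $U_{k+1}+W_k$ lie in $L^\perp$. We have an E-sequence of length $N$ that detects $\sigma_N$. By Lemma 2.2, $\sigma_N$ is a zero of $L\cap\mathcal{COP}$. By Lemma 4.3, $D^0$ is copositive. So the pair is a marked subspace, and $h_{\mathrm E}\le N$.

If $D\in\mathcal F(U_b)$, then $D\in\mathcal F(U^0)$ and $\sigma_b$ is a zero of $D$. Lemma 4.4 applies successively to links $b,\dots,N-1$. Hence $h_{\mathrm D}\le b$.

Now take the F-sequence $Y_k=U_k+W_{k-1}$, $k\le a$, and let $D\in\mathcal F_a$. By Lemma 2.2, $D\in\mathcal F(U_1)\cap\mathcal F(U_a)$. If $a\ge2$, then also $W_1\bullet D=0$. Each term of $W_1\bullet D$ is nonnegative by (2.2), so $(D\tau_\ell)_{w_\ell}=0$ for every link of kind C. If $a=1$, there are no such links. In both cases Lemma 4.4 applies to links $a,\dots,N-1$, and $h_{\mathrm F}\le a$. □

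*Proof of Theorem 4.1.* It remains to prove the three lower bounds. For $1\le k\le b$, define
$$\Gamma_k(\varepsilon)=D^0+\varepsilon P_k+\sum_{\ell=k}^{N-1}\varepsilon^{2^{k-\ell-1}}\Delta_\ell.\tag{4.4}$$
This is $D(\xi,u)$ with $\xi_\ell=u_\ell=0$ for $\ell<k$, and with $\xi_\ell=\varepsilon^{2^{k-\ell}}$ and $u_\ell=-\xi_{\ell+1}$ for $\ell\ge k$. The sum $\xi_{\ell+1}+u_\ell$ can be nonzero only for link $k-1$. There it is positive, and that link is not of kind Z. Thus, for small $\varepsilon>0$, Lemma 4.3 gives
$$\Gamma_k(\varepsilon)\in\mathcal{COP},\qquad\Gamma_k(\varepsilon)-\varepsilon P_k\in L,\qquad\sigma_N^\top\Gamma_k(\varepsilon)\sigma_N=2\varepsilon^{2^{k-N}}>0.\tag{4.5}$$

*Step 1: $h_{\mathrm E}\ge N$.* Take any E-sequence of length $m\ge1$, and write $\Gamma=\Gamma_1(\varepsilon)$. By (4.5), $U_1\bullet\Gamma=O(\varepsilon)$. Since $\Gamma$ is bounded, (2.1) and (2.3) give a constant $C$ such that
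$$0\le U_{k+1}\bullet\Gamma=O(\varepsilon)-W_k\bullet\Gamma\le O(\varepsilon)+C\sqrt{U_k\bullet\Gamma}.$$
Hence $U_m\bullet\Gamma=O(\varepsilon^{2^{1-m}})$. Detection would give $U_m\bullet\Gamma\ge2\delta\varepsilon^{2^{1-N}}$, which requires $m\ge N$.

*Step 2: $h_{\mathrm D}\ge b$.* Take any D-sequence of length $m<b$. We prove by induction that
$$\Gamma_{k+1}(\varepsilon)\in\mathcal F(U_k)\quad\text{for all small }\varepsilon>0,\qquad k=0,\dots,m.$$
For $k=m$ this excludes detection, by (4.5). The case $k=0$ is contained in (4.5).

Let $k\ge1$. The induction hypothesis gives $W_{k-1}\bullet\Gamma_k(\varepsilon)\ge0$, so
$$0\le U_k\bullet\Gamma_k(\varepsilon)\le(U_k+W_{k-1})\bullet\Gamma_k(\varepsilon)=O(\varepsilon).$$
The exponents smaller than $1$ in (4.4) are distinct. Therefore
$$U_k\bullet D^0=0,\qquad U_k\bullet\Delta_\ell=0\quad(\ell\ge k).$$
We still need $U_k\bullet P_{k+1}=0$.

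Write $U_k$ as a sum of matrices $tt^\top$ with $t\ge0$, $t\ne0$. Each $t$ is a zero of $D^0$. Since link $k$ is of kind S or C,
$$t^\top P_{k+1}t=2t_it_{j^+},\qquad t^\top\Delta_kt=2t_i(t_{j^+}-t_f).$$
If $t_it_f=0$, these two numbers are equal and nonnegative.

Suppose that $t_it_f>0$. The indices $\bar i$ and $f$ are nonadjacent. By Lemmas 4.2 and 4.3, the support of $t$ lies in $\{i,j,f\}$ or, for kind C, in $\{i,j^+,f,g\}$. Moreover, $(D^0t)_i=(D^0t)_f=0$ by (2.2). In the first case these equations read
$$t_i-t_j+\tfrac12t_f=0,\qquad\tfrac12(t_i-t_j)+t_f=0,$$
which contradicts $t_f>0$. In the second case their sum is $\frac32(t_i-t_{j^+}+t_f)=0$, so $t^\top\Delta_kt=2t_i^2>0$.

Thus all terms of $U_k\bullet\Delta_k=0$ are nonnegative, and so all vanish. This forces $t_it_f=0$ and $t^\top P_{k+1}t=0$ for every $t$, which completes the induction.

*Step 3: $h_{\mathrm F}\ge a$.* Take any F-sequence of length $m<a$. For $0\le k\le m$, let $\mathcal K_k$ be the set of matrices $D(\xi,u)$ satisfying (4.1) and
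$$\xi_1=\dots=\xi_k=0,\qquad\xi_{\ell+1}+u_\ell=0\quad(\ell\ge a).$$
We claim that $\mathcal K_k\subset\mathcal F_k$. For $k=0$ this is Lemma 4.3.

Suppose that $\mathcal K_{k-1}\subset\mathcal F_{k-1}$, and put $\mu_\ell=Y_k\bullet P_\ell$. By (4.2),
$$Y_k\bullet D(\xi,u)=\mu_1\xi_1+\sum_\ell\mu_{\ell+1}(\xi_{\ell+1}+u_\ell).\tag{4.6}$$
For $k\le\ell<a$, set $\xi_\ell=\varepsilon^2$, $u_\ell=\pm\varepsilon$, and all other parameters equal to zero. Only links of kind S are affected, so for small $\varepsilon$ the matrix lies in $\mathcal K_{k-1}$. Hence $\mu_\ell\varepsilon^2\pm\mu_{\ell+1}\varepsilon\ge0$, and so $\mu_{\ell+1}=0$.

On $\mathcal K_k$ we have $\xi_1=0$, and $\xi_{\ell+1}+u_\ell=0$ both for $\ell<k$ and for $\ell\ge a$. Thus (4.6) vanishes on $\mathcal K_k$, which proves the claim. Finally, $\Gamma_a(\varepsilon)\in\mathcal K_m$, so by (4.5) the sequence does not detect $\sigma_N$. □

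## 5. The Possible Gaps of Problems (EDP), (DP) and (FDP)

We can now show that the conditions of Proposition 2.3 are sufficient.

**Theorem 5.1.** *Three sequences are the gap sequences of (**FDP**), (**DP**) and (**EDP**) for some feasible linear copositive program with finite optimal value if and only if they satisfy (G1)–(G3). The program can be chosen so that all finite dual values are attained.*

*Proof.* Necessity is Proposition 2.3. Conversely, let $\phi_{\mathrm F},\phi_{\mathrm D},\phi_{\mathrm E}$ satisfy (G1)–(G3). If they vanish identically, take any feasible program with $c=0$.

Otherwise, let $0=\theta_0<\theta_1<\dots<\theta_R\le+\infty$ be all the values that they take. For $r=1,\dots,R$, put
$$\beta_r=\theta_r-\theta_{r-1},\qquad h^r_{\mathrm X}=\min\{m:\phi_{\mathrm X}(m)<\theta_r\}.$$
All three sequences start at $\theta_R$, so $h^r_{\mathrm X}\ge1$. By (G2), $h^r_{\mathrm F}\le h^r_{\mathrm D}\le h^r_{\mathrm E}$. By (G3), $h^r_{\mathrm F}=1$ implies $h^r_{\mathrm D}=1$. Each triple is therefore admissible, and Theorem 4.1 supplies a marked subspace with these depths.

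For the resulting program (3.1), Proposition 3.2 gives attainment and
$$\operatorname{gap}_{\mathrm X}(m)=\sum_{r\ge1:\ \theta_r\le\phi_{\mathrm X}(m)}\beta_r=\phi_{\mathrm X}(m).\qquad\square$$

Let $m_{\mathrm X}$ be the least $m$ with $\operatorname{gap}_{\mathrm X}(m)=0$.

**Theorem 5.2.** *(i) For every feasible program (**COP**) of order $p$ with finite optimal value, the triple $(m_{\mathrm F},m_{\mathrm D},m_{\mathrm E})$ is either $(0,0,0)$ or admissible, and $m_{\mathrm E}\le p(p+1)$.*

*(ii) Every admissible triple $(a,b,N)$ equals $(m_{\mathrm F},m_{\mathrm D},m_{\mathrm E})$ for a program with rational data, of order $p<40\sqrt N+123$, with fewer than $N+p$ variables. For this program each dual has gap exactly $1$ when $m<m_{\mathrm X}$, and attains the primal optimal value when $m\ge m_{\mathrm X}$.*

*Proof.* (i) The first assertion follows from Proposition 2.3. Since the optimal value is finite, $\sum_sx_sA_s=0$ implies $c^\top x=0$. We may therefore discard linearly dependent matrices among $A_1,\dots,A_n$ without changing any value. Then $n\le p(p+1)/2$, and Theorem 2.1 gives the bound.

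(ii) Apply Proposition 3.2 with $R=1$ and $\beta_1=1$ to the subspace of Theorem 4.1, which is spanned by rational matrices. The program has order $q+2$ and at most $N+q+1$ variables. □

**Corollary 5.3.** *Let $p\ge180$ and $N=\lfloor(p-123)^2/1600\rfloor$. There are programs of order at most $p$ with*
$$(m_{\mathrm F},m_{\mathrm D},m_{\mathrm E})=(1,1,N)\qquad\text{and with}\qquad(m_{\mathrm F},m_{\mathrm D},m_{\mathrm E})=(2,N,N).$$

By Theorem 5.2(i), quadratic growth is the largest possible, and the number $2$ in the second triple cannot be replaced by $1$.

## 6. Matrices of Small Order

We finish by showing that no separation occurs for $p\le4$. The following lemma is a variant of the regularization by minimal zeros in [10] and [9, Section 4]. We include a short proof.

**Lemma 6.1.** *Let $M\subset S^p$ be a subspace and $\mathcal F=\mathcal{COP}\cap M$. There is a finite set $\mathcal Z$ of zeros of $\mathcal F$ such that*
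$$\mathcal F^*=\mathcal{CP}+\Big\{\sum_{\tau\in\mathcal Z}\tau\circ\lambda_\tau:\lambda_\tau\ge0\Big\}+\operatorname{span}\{\tau\tau^\top:\tau\in\mathcal Z\}+M^\perp.\tag{6.1}$$

*Proof.* Form $\mathcal Z$ by choosing one zero for each inclusion-minimal support of a zero of $\mathcal F$. Let $\Omega$ be the compact set of those $t\in T$ whose support contains none of these supports. Put
$$\Pi=\{D\in M:D\tau\ge0,\ \tau^\top D\tau=0\ \ \forall\tau\in\mathcal Z\},\qquad K=\{D:t^\top Dt\ge0\ \ \forall t\in\Omega\}.$$

Given $t\ge0$, repeatedly subtract the largest multiple of a member of $\mathcal Z$ that keeps the vector nonnegative. Each nontrivial subtraction shrinks the support, and the process ends at a vector $t'\in\mathbb R_+\Omega\cup\{0\}$. For $D\in\Pi$,
$$t^\top Dt=t'^\top Dt'+(t+t')^\top D(t-t')\ge t'^\top Dt'.$$
Together with (2.2), this gives $\mathcal F=\Pi\cap K$.

A relative interior point of $\mathcal F$ has the same zeros as $\mathcal F$. Its form is thus positive on $\Omega$, so it lies in $\Pi\cap\operatorname{int}K$. Consequently $\mathcal F^*=\Pi^*+K^*$. Here $K^*\subset\mathcal{CP}\subset\mathcal F^*$, and by the Farkas lemma $\Pi^*$ is the sum of the last three terms in (6.1). □

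**Theorem 6.2.** *For every feasible program of order $p\le4$ with finite optimal value,*
$$\operatorname{gap}_{\mathrm F}(m)=\operatorname{gap}_{\mathrm D}(m)=\operatorname{gap}_{\mathrm E}(m)\qquad\text{for all }m.$$
*For every $p\ge6$, some program of order $p$ has $\operatorname{gap}_{\mathrm D}(1)=0<\operatorname{gap}_{\mathrm E}(1)$.*

*Proof.* For the second assertion, pad the subspace of Example 3.3 with zero rows and columns. The restriction and padding arguments (a) and (b) in the proof of Proposition 3.2 show that its depths do not change.

Let $p\le4$. Let $\mathcal C_k$ be the sum of $L^\perp$ and the set of multipliers of all E-sequences of length $k$. These sets are convex cones containing $\mathcal{CP}$, and $\mathcal C_k\subset\mathcal C_{k+1}$. Adding an element of $L^\perp$ to $Y$ changes neither the equations nor the objective in (2.4). So it suffices to show that $\mathcal F_k^*\subset\mathcal C_k$ along every F-sequence. This is clear for $k=0$.

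Assume it for $k$, and put $Y=Y_{k+1}$. Apply Lemma 6.1 to $\mathcal F_{k+1}$, with $M=\{Y_1,\dots,Y_{k+1}\}^\perp$, and put $S=\sum_{\tau\in\mathcal Z}\tau\tau^\top$.

By Diananda's theorem [2], every copositive matrix of order at most 4 is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. The face $\mathcal F_k$ is therefore the sum of a face of the semidefinite cone and a face of the nonnegative cone. In other words, it is generated by the matrices $ww^\top$, with $w$ in a subspace $V$, and by finitely many matrices $e_v\circ e_{v'}$.

The matrix $Y$ is nonnegative on these generators. Any generator on which it vanishes lies in $\mathcal F_{k+1}$, so $S$ vanishes there too. In particular, the form of $Y$ on $V$ is positive semidefinite, and its kernel is contained in that of $S$. Hence $Y-\delta S$ is nonnegative on all generators for some $\delta>0$. Thus
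$$Y-\delta S\in\mathcal F_k^*\subset\mathcal C_k.$$

Since $Y\in L^\perp$, we obtain $-S\in\mathcal C_k$. This means that $S+U+W_k\in L^\perp$ for some E-sequence of length $k$ and some $U\in\mathcal{CP}$. For arbitrary $\lambda_\tau\ge0$, that sequence can be extended by
$$U_{k+1}=S+U,\qquad W_{k+1}=\sum_{\tau\in\mathcal Z}\tau\circ\lambda_\tau.$$
So the second term of (6.1) lies in $\mathcal C_{k+1}$. The third does too, since $-\tau\tau^\top\in-S+\mathcal{CP}$. Finally, $M^\perp\subset L^\perp$. Hence $\mathcal F_{k+1}^*\subset\mathcal C_{k+1}$. □

## 7. Conclusions

For feasible linear copositive programs with finite optimal value, conditions (G1)–(G3) are the only general relations among the gaps of (**FDP**), (**DP**) and (**EDP**). The simpler constraints of the last two duals can therefore be costly. A certificate with one or two levels in one formulation may require of order $p^2$ levels in the next, and this order of growth is sharp.

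Two questions about small matrices remain open: whether the three duals agree at every level for $p=5$, and what the least order is at which (**DP**) and (**FDP**) differ.
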